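# Removing the index state of all-subgraph kernels by a typical-set argument

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can compare two graphs through the features of all their induced subgraphs, provided that the register labeling the subgraphs can be removed. The main theorem of Kishi, Satoh, Raymond, Yamamoto, and Sakakibara states that post-selection achieves this with probability $\Omega(\sqrt n/n^c)$ for an $n$-vertex graph whose subgraphs of each size have $O(n^{c-1})$ distinct features. We prove this theorem in a few lines, with an explicit constant for every $n$. The proof applies the Cauchy–Schwarz inequality once, to the features of typical subgraphs, and needs no constrained optimization, binomial identity, or Stirling's formula. The same idea improves the exponents for the two encoding functions used by those authors.

## Introduction

Graph kernels are similarity measures that allow standard classifiers to work on molecules, networks, and other graph data. Kishi et al. [1] introduced kernels that depend on all $2^n$ induced subgraphs of an $n$-vertex graph. A quantum computer evaluates the features of these subgraphs in superposition, but each feature remains entangled with the index of its subgraph. Erasing such an index is a well-known obstacle in quantum state generation [2], and for injective black-box functions it can require exponentially many queries [3].

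The main result of Ref. [1] is that Hadamard gates and post-selection remove the index efficiently when there are few distinct features (Theorems 1 and 2 there). The proof of Theorem 2, which is the only one we know of, has three stages. It minimizes a sum of squares for each subgraph size using Lagrange multipliers, adds the minima using Vandermonde's identity, and estimates the resulting central binomial coefficient using Stirling's formula.

In this paper, we replace these stages with one observation: most subgraphs have $n/2\pm\sqrt n$ vertices, so their features lie in a small set. The complete proof is in the first subsection below and uses no result of Ref. [1]. The later subsections give by-products for the switch test, for specific encoding functions, and for classical sampling.

The tools are standard. Restriction to a typical set goes back to Shannon [4], and combining the Chebyshev and Cauchy–Schwarz inequalities is folklore. The closest general result we know is due to Bobkov, Marsiglietti, and Melbourne [5, Proposition 3.3], who bound the Rényi entropy of an integer-valued random variable by its variance, using an extremal theorem for continuous densities. We do not need that result. The circuits, kernels, and encoding functions below are all due to Ref. [1], and our contribution is their analysis.

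## Results

### Algorithm for removing the index state

Let $n\ge1$, and let $f$ be a function on $\{0,1\}^n$ with range $Y$ of size $a$. In the application, $x\in\{0,1\}^n$ selects an induced subgraph and $f(x)$ is its feature. Distinct features $y$ are stored as orthonormal states $|y\rangle$. We write

$$
P(y)=\frac{|f^{-1}(y)|}{2^n},\qquad P(T)=\sum_{y\in T}P(y),\qquad |P\rangle=\sum_{y\in Y}P(y)|y\rangle ,
$$

so that $P$ is the distribution of $f(x)$ for a uniformly random $x$. The Euclidean norm of $|P\rangle$ is denoted by $\|P\|$.

The *range condition* is that $Y$ is a disjoint union of sets $Y_0,\dots,Y_n$ with

$$
|f^{-1}(Y_v)|=\binom nv,\qquad |Y_v|\le b:=\beta n^{c-1}, \tag{1}
$$

where $\beta$ and $c\ge1$ are constants. Typically, $Y_v$ consists of the features of the subgraphs with $v$ vertices. Condition (7) of Ref. [1] has the same first requirement, and asks that $|Y_0|=1$ and that the other $|Y_v|$ be polynomial in $v$ of degree at most $c-1$. It therefore implies (1).

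The algorithm uses one oracle query to prepare

$$
|\bar f\rangle=2^{-n/2}\sum_{x\in\{0,1\}^n}|x\rangle|f(x)\rangle .
$$

It then applies $H^{\otimes n}$ to the index register, measures that register, and succeeds if the outcome is $0^n$. Since $\langle0^n|H^{\otimes n}|x\rangle=2^{-n/2}$ for every $x$, the unnormalized feature state on success is $2^{-n}\sum_x|f(x)\rangle=|P\rangle$. Hence, for every nonempty $T\subseteq Y$, the Cauchy–Schwarz inequality gives

$$
\Pr(0^n)=\|P\|^2\ \ge\ \sum_{y\in T}P(y)^2\ \ge\ \frac{P(T)^2}{|T|}. \tag{2}
$$

Taking $T=Y$ yields $\Pr(0^n)\ge1/a$.

Under condition (1), take instead

$$
T=\bigcup_{|v-n/2|<\sqrt n}Y_v,\qquad\text{so that}\qquad |T|\le(2\sqrt n+1)\,b\le3b\sqrt n .
$$

For a uniformly random $x$, define $\nu$ by $f(x)\in Y_\nu$. By (1), $2\nu-n$ is distributed as a sum of $n$ independent uniform signs, so $\mathbb E(2\nu-n)^2=n$. If $f(x)\notin T$, then $(2\nu-n)^2\ge4n$, which by Markov's inequality has probability at most $1/4$. Thus $P(T)\ge3/4$, and Eq. (2) gives

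$$
\Pr(0^n)\ge\frac{(3/4)^2}{3b\sqrt n}=\frac{3}{16\,b\sqrt n}.
$$

This completes the proof of the main theorem, which contains Theorems 1 and 2 of Ref. [1].

**Theorem 1.** *On success, the algorithm outputs exactly the normalization of $\sum_x|f(x)\rangle$. Its success probability is at least $1/a$. Under condition (1), for every $n\ge1$,*

$$
\Pr(0^n)\ \ge\ \frac{3}{16\beta}\cdot\frac{\sqrt n}{n^c}.
$$

In particular, under condition (1), repeating the algorithm until it succeeds takes $O(n^c/\sqrt n)$ queries on average.

### Alternative algorithm with switch test

The second algorithm of Ref. [1] treats two graphs together. Let $g$ be a function on $\{0,1\}^{n'}$, where $1\le n'\le n$, with distribution $P'$ and range size $a'$. The algorithm starts from

$$
\frac1{\sqrt2}\Big(|0\rangle|\bar f\rangle+|1\rangle|0^{n-n'}\rangle|\bar g\rangle\Big).
$$

It applies Hadamard gates to all $n$ index qubits if the first qubit is $0$, and to the last $n'$ index qubits if it is $1$. It then measures the index register. The next statement recovers Theorem 3 of Ref. [1]. Its proof, like those of the remaining theorems, is deferred to the Supplementary Information.

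**Theorem 2.** *The outcome $0^n$ has probability*

$$
\frac{\|P\|^2+\|P'\|^2}{2}\ \ge\ \frac12\Big(\frac1a+\frac1{a'}\Big)
$$

*and leaves the normalization of $|0\rangle|P\rangle+|1\rangle|P'\rangle$. If $f$ and $g$ satisfy condition (1), this probability is $\Omega(\sqrt n/n^c+\sqrt{n'}/n'^{\,c})$.*

A further Hadamard gate and measurement on the first qubit return $0$ with probability $(1+K_{\rm SH})/2$, where

$$
K_{\rm SH}=\frac{2\langle P|P'\rangle}{\|P\|^2+\|P'\|^2}. \tag{3}
$$

This is the SH kernel of Ref. [1], where it is expressed through the count vectors $2^nP$ and $2^{n'}P'$. In the form (3), it is the familiar Dice similarity of two vectors. Its positive semidefiniteness, proved in Ref. [1] by an explicit Cholesky factorization, follows from one integral (Lemma 1 below).

### Success probability for specific encoding functions

Let $G$ be a simple graph with $n$ vertices and maximum degree $d$. Reference [1] studies the encodings

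$$
E_{ve}=[\#v,\#e],\qquad E_{ved}=[\#v,\#e,\#d1,\#d2,\#d3],
$$

whose entries count the vertices, the edges, and the vertices of degrees $1$, $2$, and $3$ in the selected subgraph. The proof of Theorem 1 restricts only $\#v$ to its typical values. Restricting every entry gives a smaller set $T$ and hence a better bound.

**Theorem 3.** *Put $\Delta=d+1$. With absolute implied constants,*

$$
\Pr(0^n)=\Omega\Big(\frac1{n\Delta}\Big)\ \text{ for }E_{ve},\qquad
\Pr(0^n)=\Omega\Big(\frac1{n\Delta\,\min\{n,\Delta\sqrt n\}^3}\Big)\ \text{ for }E_{ved}.
$$

Since $\Delta\le n$, the orders of the lower bounds compare as follows.

| Encoding | Ref. [1] | Theorem 3, all graphs | Theorem 3, bounded degree |
|---|---|---|---|
| $E_{ve}$ | $n^{-2.5}$ | $n^{-2}$ | $n^{-1}$ |
| $E_{ved}$ | $n^{-5.5}$ | $n^{-5}$ | $n^{-2.5}$ |

### Toy example

Consider the complete graph on $16$ vertices with either encoding. The feature of a subgraph is determined by its size, so $a=17$, and the choice $T=Y$ gives the lower bound $1/17\approx0.059$. The typical set consists of the seven features with $5\le\#v\le11$ and has probability about $0.923$. Equation (2) then gives a lower bound of about $0.122$. The exact success probability is $\binom{32}{16}/2^{32}\approx0.140$.

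### Comparison with classical sampling method

Concentration of the subgraph size also helps a classical sampler. Let $\hat P$ be the empirical distribution of $f$ on $S$ independent uniform inputs.

**Theorem 4.** *Assume condition (1), and let $\epsilon>0$ and $0<\delta<1$. Then $\Pr(\|P-\hat P\|_1\ge\epsilon)\le\delta$ whenever*

$$
S\ge\frac{24\,b\sqrt n+8\ln(1/\delta)}{\epsilon^2}.
$$

For fixed $\epsilon$ and $\delta$, this is $O(n^c/\sqrt n)$ samples. Reference [1] compares its $O(n^c/\sqrt n)$ quantum queries with the weaker classical bound $O(n^c/\log n)$. Theorem 4 closes that gap for the repeat-until-success algorithm. The amplitude-amplified algorithm of Ref. [1] still has a quadratically smaller upper bound.

Theorem 4 of Ref. [1] gives the more detailed expression $O\big((a-\log\delta)/(\epsilon^2\log n)\big)$. We do not reproduce its dependence on $\delta$, because that dependence cannot hold uniformly. Let $f(x)$ be the Hamming weight of $x$, so that $a=n+1$. With probability $2^{-S}$, all sampled weights are even, and then $\|P-\hat P\|_1\ge1$. For $\epsilon=1$ and $\delta=2^{-n}$, one therefore needs $S\ge n$, whereas the expression gives $O(n/\log n)$.

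## Discussion

The original argument and ours both begin with $\Pr(0^n)=\|P\|^2$. The original treats each subgraph size separately and arrives at the sum $\sum_v\binom nv^2$. Even if its Lagrange multipliers are replaced by the Cauchy–Schwarz inequality, this sum must still be estimated. In our proof the sum never appears, because all typical sizes are pooled before the inequality is applied. The only property of the binomial distribution that we use is its variance, which is why the proof extends to the other features in Theorem 3.

The cost is a constant factor that the original theorem does not specify: our constant is $3/16$, whereas the original method gives $1/\sqrt\pi$ asymptotically. We also note a small slip in the March 2021 text of Ref. [1]. Its proof substitutes $|Y_v|\le\beta n^c$, which yields only the order $n^{-c-1/2}$. Substituting $|Y_v|\le\beta n^{c-1}$ repairs it.

Kishi et al. observed numerical success probabilities far above their lower bound. Theorem 3 offers a partial explanation for graphs of small degree, such as molecules. More generally, Eq. (2) shows that an encoding may have a very large range and still allow efficient index removal, as long as polynomially many features cover a constant fraction of the subgraphs.

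## Supplementary Information

We prove Theorems 2–4 and two elementary lemmas here. None of this material is needed for Theorem 1.

### Proof of theorems

*Proof of Theorem 2.* Apply the calculation preceding Eq. (2) in each branch of the first qubit. Projecting the index register onto $|0^n\rangle$ leaves

$$
\frac1{\sqrt2}\big(|0\rangle|P\rangle+|1\rangle|P'\rangle\big),
$$

whose squared norm is $(\|P\|^2+\|P'\|^2)/2$. Both lower bounds follow by applying Theorem 1 to $f$ and to $g$. ∎

*Proof of Theorem 3.* Flipping one bit of $x$ changes $\#v$ by $1$ and $\#e$ by at most $d$. It changes each degree count by at most $d+1$, because only the flipped vertex and its neighbors are affected. Thus each entry $h$ of the feature changes by at most $t_h$, where $t_h=1$ for $\#v$ and $t_h=\Delta$ for the other entries. Lemma 2 below and Chebyshev's inequality give

$$
\Pr\big(|h-\mathbb Eh|\ge2t_h\sqrt n\big)\le\frac1{16}.
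$$

Let $T$ be the set of features in which every entry satisfies $|h-\mathbb Eh|<2t_h\sqrt n$. There are at most five entries, so $P(T)\ge11/16$.

Within $T$, the entry $h$ takes at most $4t_h\sqrt n+1\le5t_h\sqrt n$ integer values. Each degree count also takes at most $n+1\le5n$ values. Therefore

$$
|T|\le25\,n\Delta\ \text{ for }E_{ve},\qquad
|T|\le25\,n\Delta\,\big(5\min\{n,\Delta\sqrt n\}\big)^3\ \text{ for }E_{ved}.
$$

Equation (2) gives both claims. ∎

*Proof of Theorem 4.* We follow the standard approach of bounding the mean error and then its deviation (see, e.g., Ref. [6]). Put $Z=\|P-\hat P\|_1$ and $p_v=P(Y_v)$. The variable $\hat P(y)$ has mean $P(y)$ and variance at most $P(y)/S$. Using the Cauchy–Schwarz inequality within each $Y_v$ for the second step, we obtain

$$
\mathbb EZ\le\sum_{y\in Y}\sqrt{\frac{P(y)}S}\le\sqrt{\frac bS}\,\sum_{v=0}^n\sqrt{p_v}.
$$

Let $w(v)=n+(2v-n)^2$. Since $\mathbb E(2\nu-n)^2=n$, we have $\sum_vp_vw(v)=2n$. The function $1/w$ is unimodal, so its sum over the integers is at most its maximum plus its integral, namely $1/n+\pi/(2\sqrt n)$. The Cauchy–Schwarz inequality now gives

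$$
\Big(\sum_v\sqrt{p_v}\Big)^2\le\Big(\sum_vp_vw(v)\Big)\Big(\sum_v\frac1{w(v)}\Big)\le2+\pi\sqrt n\le6\sqrt n .
$$

Hence $\mathbb EZ\le(6b\sqrt n/S)^{1/2}\le\epsilon/2$.

McDiarmid's inequality [7] states the following. If $Z$ is a function of $S$ independent variables, and changing any one of them changes $Z$ by at most $r$, then $\Pr(Z\ge\mathbb EZ+s)\le\exp\big(-2s^2/(Sr^2)\big)$ for every $s>0$. Here we may take $r=2/S$ and $s=\epsilon/2$, which gives $\Pr(Z\ge\epsilon)\le e^{-S\epsilon^2/8}\le\delta$. ∎

### Properties of the SH kernel

**Lemma 1.** *The kernel (3) is positive semidefinite.*

*Proof.* We use the classical integral argument for Cauchy matrices [8], based on $1/s=\int_0^\infty e^{-st}\,dt$ for $s>0$. For feature distributions $P_1,\dots,P_N$ and real numbers $\alpha_1,\dots,\alpha_N$,

$$
\sum_{i,j}\alpha_i\alpha_j\frac{2\langle P_i|P_j\rangle}{\|P_i\|^2+\|P_j\|^2}
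=2\int_0^\infty\Big\|\sum_i\alpha_ie^{-t\|P_i\|^2}|P_i\rangle\Big\|^2dt\ \ge\ 0. \qquad ∎
$$

### Variance of the features

The following is a well-known consequence of the Efron–Stein inequality [9]. We include a direct proof.

**Lemma 2.** *Suppose that flipping any one bit changes $h:\{0,1\}^n\to\mathbb R$ by at most $t$. Then $\operatorname{Var}h\le nt^2/4$ for a uniformly random input.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $h_0$ and $h_1$ be the restrictions of $h$ obtained by fixing the last bit. Both satisfy the hypothesis, and $|\mathbb Eh_0-\mathbb Eh_1|\le t$. Hence

$$
\operatorname{Var}h=\frac{\operatorname{Var}h_0+\operatorname{Var}h_1}2+\frac{(\mathbb Eh_0-\mathbb Eh_1)^2}4\le\frac{(n-1)t^2}4+\frac{t^2}4=\frac{nt^2}{4}. \qquad ∎
$$
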